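\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\e}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}

\title{Heavy-Tailed Statistics Beyond Covariance:\\ Optimal Polynomial-Time Rates for Moment Tensors,\\ Assuming Non-Gaussian Component Analysis Is Hard}
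\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the moment tensor $\E X^{\otimes p}$ of a $d$-dimensional random vector in injective norm, for fixed $p\ge3$, from $n\le d^{O(1)}$ samples. If the marginals of $X$ have $2p$ bounded moments, an exponential-time estimator has expected error $O(\sqrt{d/n})$. For the mean and the covariance, expected error $\tO(\sqrt{d/n})$ is attainable in polynomial time. We show that under average-case hardness assumptions this stops at $p=3$:
\begin{itemize}
\item If non-Gaussian component analysis (NGCA) with $p-1$ matching moments is hard below its conjectured threshold of $d^{p/2}$ samples, then for $n\ge d^{p/2}$ the best expected error of a polynomial-time estimator is $d^{p/4\pm o(1)}/\sqrt n$. With $q\ge2p$ moments it is $\sqrt{d/n}+(d^{p/2}/n)^{1-p/q}$, up to $d^{o(1)}$ factors. For $p=3,4$ the computational lower bound also applies to estimators that succeed only with probability $2/3$.
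\item If bipartite planted clique is hard, then for every $p\ge3$ and $n\ge d^{2p/3}$, with $2p$ moments, every polynomial-time estimator has expected error polynomially larger than $\sqrt{d/n}$.
\end{itemize}
The sub-Gaussian case of the first result establishes two conjectures of Tang, Han and Zhang on cumulant estimation, up to $d^{o(1)}$ factors and under the NGCA assumption. The lower bounds hold for all polynomial-time algorithms that output a tensor. They come from a reduction from detection to estimation that never evaluates the injective norm.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The theory of heavy-tailed estimation shows that Gaussian rates of error rarely need Gaussian data. For the mean, the covariance and many other parameters, a few bounded moments are enough, provided that the empirical average is replaced by a suitable high-dimensional median \cite{LM19,MZ20}. These medians are defined by searching over exponentially many directions. For the mean in Euclidean norm, the search can be carried out in polynomial time \cite{Hop20,CFB19}.

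Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni \cite{CHKRT} asked how far this extends. For the covariance, under a certifiable eighth-moment assumption, they gave a polynomial-time estimator with error $\tO(d^{3/4}/\sqrt n)$ at confidence $1-2^{-d}$, where the statistical optimum is $\sqrt{d/n}$. They also gave evidence that median-of-means algorithms cannot do better. That evidence concerns one family of algorithms, and only very small failure probabilities. In expectation, a truncated empirical covariance is already optimal up to logarithms \cite{Min18}. This leaves a more basic question.

\begin{quote}
\emph{Can heavy tails make Gaussian-style error computationally unattainable even in expectation, for all polynomial-time estimators, and however large the (polynomial) sample size? If so, what is the exact price?}
\end{quote}

We answer both parts for the parameters that come next after the mean and the covariance: moment tensors of order $p\ge3$. Take the third moment and $n\ge d^2$ samples. For Gaussian data the empirical tensor has expected error $O(\sqrt{d/n})$. For data with six bounded moments an exponential-time estimator has the same error. We show that if non-Gaussian component analysis is as hard as conjectured, the best error in polynomial time is $d^{3/4\pm o(1)}/\sqrt n$.

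\paragraph{Why the injective norm?}
For a symmetric tensor $T$ let $\|T\|=\sup_{|u|=1}|\ip{T,u^{\otimes p}}|$. For $p=1,2$ this is the Euclidean and the spectral norm. An estimate of $\E X^{\otimes p}$ with error $\e$ in this norm gives the $p$-th moment of every marginal to within $\e$. This is the guarantee used in the perturbation analysis of the tensor method of moments \cite{AGHKT}, and it has long been studied in convex geometry \cite{GR07,Ver11,Men21}. Our lower bounds are about writing down such a tensor. The moment in any one given direction is easy to estimate.

\subsection{Results}

\paragraph{The setting}
The order $p\ge3$ is fixed and $n\le d^{O(1)}$. For $q<\infty$, let $\cP_q$ be the class of laws on $\R^d$ with $\E|\ip{X,u}|^q\le1$ for all unit $u$. Let $\cP_\infty$ be the class with $\E\exp(\ip{X,u}^2)\le2$ for all unit $u$, and read $p/\infty$ as $0$. We take $q\ge2p$, so that $\ip{X,u}^p$ has bounded variance. On each of these classes, exponential time gives expected error $O(\sqrt{d/n})$ (Fact~\ref{fact:exp}). For $n\ge d$ this is optimal even for sub-Gaussian data \cite{THZ}.

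\paragraph{The hardness assumption}
For a law $A$ on $\R$ and a unit vector $v$, let $Q_{A,v}$ be the law of $av+g_\perp$, where $a\sim A$ and $g_\perp$ is an independent standard Gaussian vector in $v^\perp$. \emph{Non-Gaussian component analysis} (NGCA) is the problem of distinguishing samples of $\cN(0,\Id)$ from samples of $Q_{A,v}$ with $v$ uniformly random. We say that a test \emph{solves} a problem if both of its error probabilities are at most $1/10$ for all large $d$.

\begin{conjecture}[NGCA at order $p$]\label{conj:ngca}
There is a fixed, efficiently samplable, sub-Gaussian law $A$ that agrees with $\cN(0,1)$ on its first $p-1$ moments, but not on the $p$-th, such that for every $\gamma>0$ no polynomial-time test solves NGCA with $d^{p/2-\gamma}$ samples.
\end{conjecture}

This is the usual conjectured threshold for NGCA. It is supported by lower bounds for statistical queries \cite{DKS17}, low-degree polynomials \cite{MW21,DH24,THZ} and sum of squares \cite{DKPP24}. Lattice methods break some discrete choices of $A$ \cite{ZSWB22,DK22}, but we need only one hard $A$. A natural candidate is the Gaussian density plus a small multiple of the $p$-th Legendre polynomial on $[-1,1]$.

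\subsubsection{The polynomial-time rate}

\begin{theorem}[Main theorem, informal; see Theorems~\ref{thm:lower} and \ref{thm:upper}]\label{thm:intro}
Fix $p\ge3$, $q\in[2p,\infty]$ and $\gamma>0$, and let $d^{p/2}\le n\le d^{O(1)}$. On $\cP_q$, a truncated empirical tensor has expected error
\[
\tO\Big(\sqrt{d/n}+(d^{p/2}/n)^{1-p/q}\Big).
\]
If Conjecture~\ref{conj:ngca} holds, no polynomial-time estimator has expected error at most $d^{-\gamma}(d^{p/2}/n)^{1-p/q}$ on $\cP_q$. For $p\in\{3,4\}$, none achieves this error even with probability $2/3$.
\end{theorem}

When $q=2p$ the rate is $d^{p/4}/\sqrt n$. It exceeds the statistical rate by the same factor $d^{p/4-1/2}$ at every polynomial sample size $n\ge d^{p/2}$. When $q>2p$ the gap closes for large enough $n$, and for sub-Gaussian data it closes at $n=d^{p-1}$. So the persistence of the gap is caused by the tails.

Sum-of-squares certificates for the moments do not help. For $q\ge8$ the hard laws in the expected-error bound are ``nice'' in the sense of \cite{CHKRT} (Remark~\ref{rem:nice}). Hence, under Conjecture~\ref{conj:ngca} with $p=4$, the fourth moment of a nice distribution has polynomial-time rate $d^{1\pm o(1)}/\sqrt n$.

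\subsubsection{Sub-Gaussian data and cumulants}

The closest earlier work is by Tang, Han and Zhang \cite{THZ}. For sub-Gaussian data they prove that the minimax error for the $p$-th cumulant tensor is $\min(1,\sqrt{d/n})$, and that the sample cumulant has error $O(\sqrt{d/n}+d^{p/2}/n)$. They conjecture that efficient consistent estimation is impossible for $n\ll d^{p/2}$, and that $d^{p/2}/n$ is the optimal efficient error for $d^{p/2}\ll n\ll d^{p-1}$. They prove low-degree lower bounds for a related detection problem, explain why these do not transfer to estimation, and leave the complexity of estimation open.

\begin{theorem}[Informal; the case $q=\infty$ of Theorem~\ref{thm:lower}]
Assume Conjecture~\ref{conj:ngca}, and let $n\le d^{O(1)}$. For every $\gamma>0$ there is $c>0$ such that no polynomial-time estimator of the $p$-th moment or cumulant tensor has expected error at most $c\min(1,d^{p/2-\gamma}/n)$ on $\cP_\infty$.
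\end{theorem}

This gives both conjectures, conditionally and up to a factor $d^\gamma$.

\subsubsection{A gap from planted clique}

The existence of a gap also follows from an assumption that has nothing to do with moment matching. The following is implied by the bipartite planted clique conjecture of Brennan and Bresler \cite{BB20}.

\begin{conjecture}[Bipartite planted clique]\label{conj:bpc}
Fix $\nu\ge1$ and $\eta>0$. Let $N=\Theta(d^\nu)$, $k_1\le N^{1/2}d^{-\eta}$ and $k_2\le d^{1/2-\eta}$. No polynomial-time test solves the problem of distinguishing a uniformly random matrix in $\{0,1\}^{N\times d}$ from one in which a uniformly random $k_1\times k_2$ submatrix has been set to all ones.
\end{conjecture}

\begin{theorem}[Informal; see Theorem~\ref{thm:bpc}]
Assume Conjecture~\ref{conj:bpc}. Fix $p\ge3$ and $\gamma>0$, and let $d^{2p/3}\le n\le d^{O(1)}$. No polynomial-time estimator has expected error at most $d^{\alpha_p-\gamma}/\sqrt n$ on $\cP_{2p}$, where $\alpha_p=\frac{p(p-1)}{6p-8}>\frac12$.
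\end{theorem}

For example, $\alpha_3=3/5$ and $\alpha_4=3/4$.

All of our expected-error lower bounds also apply to estimators that fail with probability at most $d^{-p}$. We do not know how to treat constant failure probability when $p\ge5$, or how to reach the exponent $p/4$ from planted clique. Our results do not address the high-confidence question of \cite{CHKRT} for $p=2$.

\subsection{Techniques}

\paragraph{The obstacle}
The standard way to turn an estimator $\hat T$ into a test is to check whether it is far from the Gaussian moment tensor. Here this requires the injective norm, which is hard to compute. Efficient proxies do not help, since the estimation error may be far larger than the signal in those norms. Testing $\hat T$ against fresh samples fails for the same reason. The obstacle is real: efficient estimators can have error well below the signal strength at which efficient detection is believed to begin \cite{THZ}.

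\paragraph{Efficient estimators respond linearly}
Let $F$ be an estimator that uses $m$ samples, and suppose we hold $b$ times that many, in $m$ buckets of size $b$. For $t\in[0,1]$, build an input for $F$ as follows. In each position, take a random element of the corresponding bucket with probability $t$, and a fresh Gaussian otherwise. Let $F_t$ be the average output. This is a polynomial in $t$.

If the data are Gaussian, the coefficient of $t^j$ is an average of many orthogonal terms, so it is damped by $b^{-j/2}$. Thus $F_t$ is extremely close to a polynomial of low degree, in a \emph{Euclidean} norm. Its derivative at $0$ can then be recovered from a few of its values by interpolation. The derivative can also be computed directly: it is the sum $L$ of the influences of single samples. Our test checks whether the two answers agree.

\paragraph{Linear response creates spikes}
Now suppose the data come from $Q_{A,v}$. An accurate estimator has $F_t(v)\approx t$, after normalization, so interpolation reports a derivative close to $1$ in direction $v$. But $L(v)$ is small. After symmetrizing over rotations, the influence of a sample $x$ must be a multiple of $(x/|x|)^{\otimes p}$, apart from trace terms that we project away. The multiple is bounded, because otherwise the output would have large injective norm, as witnessed by the known direction $x$. One sample therefore contributes only about $d^{-p/2}$ in direction $v$. When $m\ll d^{p/2}$ the two answers disagree, and the test detects the planted direction.

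\paragraph{Heavy tails and rare failures}
So far we have a constant lower bound at about $m=d^{p/2}$ samples. To get a rate for $n\gg m$, we place this problem in a mixture component of weight $\beta\approx m/n$ and scale it by $\beta^{-1/q}$. The $q$-th moments stay bounded, and the error is multiplied by $\beta^{1-p/q}$.

Averaging is sensitive to rare, very bad outputs, and the median trick is unavailable in a norm we cannot compute. For $p\le4$ we instead plant many \emph{decoy} directions of our own. The estimator cannot tell them from $v$, so it is rarely wrong on $v$ while being right on all the decoys.

\subsection{Related Work}

\paragraph{Moments of marginals}
Empirical moment tensors need about $d^{p/2}$ samples, and their concentration is studied in \cite{GR07,Ver11,ACS25}. Mendelson \cite{Men21} showed that trimming each direction separately needs only $O(d)$ samples. Our upper bound adapts the chaining argument of Rudelson \cite{Rud99} and Gu\'edon and Rudelson \cite{GR07}, and we claim no novelty for its method. Our contribution is that it cannot be polynomially improved by an efficient algorithm.

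\paragraph{Computational lower bounds}
In structured problems such as independent component analysis, an estimate can be checked, and the threshold $d^2$ for fourth moments is well understood \cite{AY}. For unstructured tensors, the gap between detection and estimation found in \cite{THZ} was used in \cite{THZb} to derive hardness of norm approximation. Our planted clique reduction uses the Gaussianization of \cite{MaWu,BBH18} and a rotation over $\mathbb F_3$ from \cite{BB20}.

\paragraph{Ideas behind the reduction}
That bagging damps the nonlinear part of an estimator is classical \cite{FH07}, and our interpolation is a form of the generalized jackknife \cite{SGO71}. Nagda and Raghavendra \cite{NR25} use a noise operator to separate the low- and high-degree parts of an efficient test for planted clique. The principle that an accurate estimator must correlate with its individual samples underlies fingerprinting lower bounds in privacy \cite{DSSUV}. The decoys use the exchangeability argument of conformal prediction \cite{VGS05}.

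\section{Preliminaries}

We write $|x|$ for the Euclidean norm and $\bar x=x/|x|$. We identify a symmetric tensor $T$ with the homogeneous polynomial $T(u)=\ip{T,u^{\otimes p}}$. By a theorem of Banach, $\|T\|$ also equals $\sup|\ip{T,u_1\otimes\dots\otimes u_p}|$ over unit vectors $u_i$. We may assume that estimators output symmetric tensors. For a law $W$, let $T_W=\E_{X\sim W}X^{\otimes p}$.

An estimator \emph{has error $\e$} on a class if, for each law $W$ in the class, either $\E\|\hat T-T_W\|\le\e$ or $\Pr(\|\hat T-T_W\|>\e)\le d^{-p}$. Algorithms are randomized, compute with real numbers, and can draw standard Gaussians. Parameters such as $n(d)$ are efficiently computable. Constants may depend on $p$, $q$ and on stated moment bounds, and $d$ is always sufficiently large. The notation $\tO$ hides powers of $\log(nd)$.

\subsection{Harmonic Polynomials}

Let $\cH$ be the space of harmonic homogeneous polynomials of degree $p$ on $\R^d$, and let $D=\dim\cH=\Theta(d^p)$. Write $\Ltwo f^2=\E_uf(u)^2$ for $u$ uniform on the sphere. This norm is computable in polynomial time. The following facts are standard; see \cite[Chapter 5]{ABR}.

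\begin{fact}\label{fact:harm}
\begin{enumerate}
\item Every $f\in\cH$ has mean zero on the sphere, and $\Ltwo f\le\|f\|\le\sqrt D\,\Ltwo f$.
\item There is a polynomial $G$ with $G(1)=1$ and $|G|\le1$ on $[-1,1]$ such that, for each unit $v$, the function $G_v(u)=G(\ip{u,v})$ on the sphere belongs to $\cH$. If $f\in\cH$ is invariant under the orthogonal maps that fix $v$, then $f=f(v)G_v$.
\item Every homogeneous $T$ of degree $p$ is uniquely of the form $\Pi T+|u|^2T'$ with $\Pi T\in\cH$, and
\[
\Pi T=\sum_{0\le j\le p/2}c_j|u|^{2j}\Delta^jT,\qquad c_j=\frac{(-1)^j}{2^jj!\prod_{i=1}^j(d+2p-2-2i)}.
\]
\end{enumerate}
\end{fact}

\subsection{Hidden Directions}

For a law $A$ on $\R$, let $A_t=(1-t)\cN(0,1)+tA$. Then $Q_{A_t,v}=(1-t)\cN(0,\Id)+tQ_{A,v}$. With $\He_p$ the monic Hermite polynomial, define
\[
h(A)=\E_{a\sim A}\He_p(a),\qquad \omega(A)=\int(1+|a|)^p\,d\big|A-\cN(0,1)\big|(a).
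\]
The next lemma is proved in the appendix.

\begin{lemma}\label{lem:basic}
There is $\zeta=1+O(1/d)$ such that the following hold for all unit $v$.
\begin{enumerate}
\item $\|\Pi T\|\le C\|T\|$ for all $T$. Also $\Pi v^{\otimes p}=\zeta G_v$ and $\|v^{\otimes p}-G_v\|\le C/d$.
\item $\Pi T_W=\zeta\,t\,h(A)\,G_v$ for $W=Q_{A_t,v}$.
\item If $x=av+g_\perp$ with $a$ fixed, then $\E|G_v(\bar x)|^j\le C(1+|a|)^{pj}d^{-pj/2}$ for $j=1,2$.
\end{enumerate}
\end{lemma}

\section{From Estimation to Detection}\label{sec:core}

In this section we state and prove the reduction behind all of our lower bounds.

\paragraph{Setup}
For an integer $J\ge1$, let $t_l=(1-\cos(l\pi/J))/2$ for $0\le l\le J$.

\begin{definition}
A randomized map $F:(\R^d)^m\to\cH$ is \emph{tame} if its output on $(x_1,\dots,x_m)$ always satisfies $\Ltwo F\le2$ and $|F(\bar x_i)|\le1$ for all $i$. It is \emph{$(A,J)$-accurate} if, for all unit $v$ and all $l$,
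\[
\E|F(v)-t_l|\le\frac1{200J^2}\qquad\text{when $x_1,\dots,x_m$ are i.i.d.\ from }Q_{A_{t_l},v}.
\]
\end{definition}

\begin{theorem}\label{thm:core}
There is $c_0=c_0(p)>0$ such that the following holds. Let $F$ be tame, let $m\le d^{p-1}$, and let $b,J$ be positive integers with $b^{J+1}\ge10^5J^4D$. There is a test that uses $bm$ samples and $\mathrm{poly}(d,m,b,J)$ time and calls to $F$, with these guarantees.
\begin{enumerate}
\item On samples from $\cN(0,\Id)$ it outputs \textsc{null} with probability at least $0.95$.
\item Let $A$ be any law with $\E_Aa^{2p}\le K$ and $m\,\omega(A)\le c_0d^{p/2}$ for which $F$ is $(A,J)$-accurate, and let $d\ge d_0(p,K)$. For every unit $v$, on samples from $Q_{A,v}$ it outputs \textsc{planted} with probability at least $0.95$.
\end{enumerate}
\end{theorem}

\paragraph{The test statistic}
We first make $F$ equivariant. Draw a Haar orthogonal matrix $U$, run $F$ on $(Ux_1,\dots,Ux_m)$, and output $u\mapsto F(Uu)$. This preserves tameness and accuracy. Afterwards, rotating all the inputs rotates the law of the output in the same way.

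Arrange the samples as $Y=(Y_{ij})_{i\le m,\,j\le b}$. For $t\in[0,1]$ form $x_1,\dots,x_m$ independently: with probability $t$ let $x_i=Y_{ij}$ for a uniform $j$, and otherwise let $x_i$ be a fresh standard Gaussian. Let $F_t\in\cH$ be the expected output of $F$ on this input, given $Y$. With $g_1,\dots,g_m$ standard Gaussian, define
\[
f_i(x)=\E F(g_1,\dots,g_{i-1},x,g_{i+1},\dots,g_m)\in\cH,\qquad L=\frac1b\sum_{i,j}f_i(Y_{ij}).
\]
By Lemma~\ref{lem:weights} there are weights $w_0,\dots,w_J$ with
\begin{equation}\label{eq:w}
\sum_lw_lt_l^s=\mathbf 1[s=1]\quad(0\le s\le J),\qquad\sum_l|w_l|=2J^2.
\end{equation}
Our statistic is
\[
H=\sum_{l=0}^Jw_lF_{t_l}-L\ \in\cH.
\]
Two lemmas describe its behavior under the two hypotheses.

\begin{lemma}[Null case]\label{lem:null}
If the $Y_{ij}$ are i.i.d.\ $\cN(0,\Id)$, then $\E\Ltwo H^2\le16J^4b^{-(J+1)}$.
\end{lemma}

\begin{lemma}[Planted case]\label{lem:planted}
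Under the hypotheses of part 2 of Theorem~\ref{thm:core}, if the $Y_{ij}$ are i.i.d.\ $Q_{A,v}$, then $\E|H(v)-1|\le0.02$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Given $Y$, we can draw an unbiased estimate of $H$ with $J+2$ calls to $F$. Use one call for each $F_{t_l}$. For $L$, use $m$ times one call of the kind that defines $f_i(Y_{ij})$, with $(i,j)$ uniform. This estimate has $L^2$ norm at most $4J^2+2m$. The average $\hat H$ of $10^4D(4J^2+2m)^2$ independent draws satisfies $\E\Ltwo{\hat H-H}^2\le10^{-4}/D$. Hence $\Ltwo{\hat H-H}<1/(8\sqrt D)$ except with probability $0.01$.

The test outputs \textsc{planted} if $\Ltwo{\hat H}\ge1/(4\sqrt D)$. In the null case, Lemma~\ref{lem:null} and Markov's inequality give $\Ltwo H<1/(8\sqrt D)$ except with probability $0.02$. In the planted case, Lemma~\ref{lem:planted} gives $H(v)\ge1/2$ except with probability $0.04$. Then $\Ltwo H\ge1/(2\sqrt D)$ by Fact~\ref{fact:harm}(1).
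\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:null} and \ref{lem:planted}}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Average $F$ over its internal randomness, and write the result in its Hoeffding decomposition under the Gaussian measure, $\sum_{S\subseteq[m]}F^S((x_i)_{i\in S})$. Each $F^S$ has mean zero in each of its arguments when the others are fixed, and $\sum_S\E\Ltwo{F^S}^2\le4$. The term $F^\emptyset$ is a rotation-invariant element of $\cH$, so it is zero. Thus $F^{\{i\}}=f_i$.

In the resampling that defines $F_t$, the term $F^S$ averages to zero unless every $x_i$ with $i\in S$ is taken from $Y$. So
\[
F_t=\sum_St^{|S|}\,\bar F^S,\qquad\text{where}\quad\bar F^S=b^{-|S|}\sum_{(j_i)\in[b]^S}F^S\big((Y_{ij_i})_{i\in S}\big).
\]
By \eqref{eq:w}, the terms with $|S|\le J$ contribute exactly $L$ to $\sum_lw_lF_{t_l}$. Therefore
\[
H=\sum_{|S|>J}\Big(\sum_lw_lt_l^{|S|}\Big)\bar F^S.
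\]
Summands with different $(S,(j_i))$ depend on different sets of entries of $Y$, so they are orthogonal. Hence the $\bar F^S$ are orthogonal, and $\E\Ltwo{\bar F^S}^2=b^{-|S|}\E\Ltwo{F^S}^2$. Each coefficient above is at most $2J^2$ in absolute value, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planted}]
Without conditioning on $Y$, the input that defines $F_t$ is an i.i.d.\ sample from $Q_{A_t,v}$. By accuracy and Jensen's inequality, $\E|F_{t_l}(v)-t_l|\le1/(200J^2)$. So \eqref{eq:w} gives
\[
\E\Big|\sum_lw_lF_{t_l}(v)-1\Big|\le0.01.
\]
It remains to show that $\E|L(v)|\le0.01$.

By equivariance, $f_i(x)$ is invariant under the orthogonal maps that fix $x$, and its value at $\bar x$ depends only on $|x|$. Call this value $\beta_i(|x|)$. Tameness gives $|\beta_i|\le1$, and Fact~\ref{fact:harm}(2) gives
\[
f_i(x)(v)=\beta_i(|x|)\,G_v(\bar x).
\]
Let $\Phi_i(a)$ be the expectation of this quantity for $x=av+g_\perp$. By Lemma~\ref{lem:basic}(3), $|\Phi_i(a)|\le C(1+|a|)^pd^{-p/2}$. If $a\sim\cN(0,1)$, then $\bar x$ is uniform and independent of $|x|$, so $\Phi_i$ has mean zero under $\cN(0,1)$. Consequently
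\[
|\E L(v)|\le\sum_i\Big|\int\Phi_i\,d\big(A-\cN(0,1)\big)\Big|\le Cm\,\omega(A)\,d^{-p/2}\le Cc_0.
\]
The terms of $L(v)$ are independent, so Lemma~\ref{lem:basic}(3) also gives $\mathrm{Var}\,L(v)\le C(1+K)md^{-p}=O(1/d)$. Take $c_0$ small and $d$ large.
\end{proof}

\subsection{Taming an Estimator}

Tameness asks only for conditions that can be checked, so it can be enforced. We will use that, by Lemma~\ref{lem:basic}(3) and Markov's inequality, if $\E_Aa^{2p}\le K$, $m\le d^{p-1}$ and $x_1,\dots,x_m\sim Q_{A_t,v}$, then
\begin{equation}\label{eq:E}
\text{the event }\ \mathcal E=\{|G_v(\bar x_i)|\le1/2\text{ for all }i\}\ \text{ has probability }1-O(1/d).
\end{equation}

\begin{lemma}\label{lem:tame}
Let $\E_Aa^{2p}\le K$ and $m\le d^{p-1}$. Let $F^0:(\R^d)^m\to\cH$ be a randomized map. Suppose that on samples from $Q_{A_t,v}$ there is an event $\mathcal B$ with
\[
\Pr(\mathcal B)\le2d^{-p}\qquad\text{and}\qquad\E\big[\|F^0-tG_v\|\mathbf 1_{\mathcal B^c}\big]\le\e.
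\]
Let $F=F^0$ when the output of $F^0$ meets the two conditions of tameness, and $F=0$ otherwise. Then $F$ is tame and $\E|F(v)-t|\le2\e+O(1/d)$.
\end{lemma}

\begin{proof}
Let $Z=\|F^0-tG_v\|$. If the output is kept, then $|F(v)-t|\le Z$. If it is discarded, then $|F(v)-t|\le1$. A discarded output on $\mathcal E$ has $Z\ge1/2$, since either $\|F^0\|>2$ or $|F^0(\bar x_i)|>1$ for some $i$. So $|F(v)-t|\le2Z+\mathbf 1_{\mathcal E^c}$ in all cases. On $\mathcal B$ use instead $|F(v)-t|\le2\sqrt D+1$.
\end{proof}

\section{Lower Bounds from Non-Gaussian Component Analysis}

In this section we prove the following theorem.

\begin{theorem}\label{thm:lower}
Fix $p\ge3$, $q\in[2p,\infty]$ and $\gamma>0$, and assume Conjecture~\ref{conj:ngca} at order $p$. There is $c>0$ such that for every $n=n(d)\le d^{O(1)}$, with
\[
\e=c\cdot\min\big(1,\,d^{p/2-\gamma}/n\big)^{1-p/q},
\]
the following hold.
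\begin{enumerate}
\item No polynomial-time estimator with $n$ samples has error $\e$ on $\cP_q$ for all large $d$.
\item If $p\in\{3,4\}$, no such estimator satisfies $\Pr(\|\hat T-T_W\|\le\e)\ge2/3$ for all $W\in\cP_q$ and all large $d$.
\end{enumerate}
The same holds for estimators of the $p$-th cumulant tensor.
\end{theorem}

\subsection{Hiding a Small Sample in the Tails}

\begin{lemma}\label{lem:embed}
Let $m\le2n$ and $K\ge1$. From an $n$-sample estimator $\hat T$ for $\cP_q$ we can build an $m$-sample estimator $\hat T'$, using one call to $\hat T$ and polynomial time, with the following property. For each $W$ that lies in $\cP_q$ after scaling by $1/K$, there is $W'\in\cP_q$ and a coupling under which, except with probability $e^{-m/6}$,
\[
\|\hat T'-T_W\|=\kappa^p\,(2n/m)^{1-p/q}\,\|\hat T-T_{W'}\|.
\]
Here $\hat T$ is run on $n$ samples of $W'$, and $\kappa$ depends only on $q$ and $K$.
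\end{lemma}

\begin{proof}
Let $\beta=m/(2n)$. Let $W'$ be the law of the vector that equals $\beta^{-1/q}X/\kappa$ with probability $\beta$, where $X\sim W$, and equals $g/\kappa$ otherwise, where $g\sim\cN(0,\Id)$. For $q<\infty$, its $q$-th marginal moments are at most $\kappa^{-q}(K^q+\E|g_1|^q)$. For $q=\infty$ it is a mixture of two sub-Gaussian laws. In both cases $W'\in\cP_q$ for a suitable $\kappa$. With $\Gamma=\E g^{\otimes p}$,
\[
\kappa^pT_{W'}=(1-\beta)\Gamma+\beta^{1-p/q}T_W.
\]
Simulating $n$ samples of $W'$ consumes $\mathrm{Bin}(n,\beta)$ samples of $W$. By a Chernoff bound this exceeds $m$ with probability at most $e^{-m/6}$, in which case we output $0$. Otherwise we output $\beta^{-(1-p/q)}(\kappa^p\hat T-(1-\beta)\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
We may assume $\gamma<1/2$. Let $A$ be the law in Conjecture~\ref{conj:ngca}. Then $h(A)=\E_Aa^p-\E g_1^p$ is a nonzero constant, and $\omega(A)=O(1)$. Put
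\[
m=2\lceil d^{p/2-\gamma}\rceil,\qquad b=\lceil d^{\gamma/2}\rceil,\qquad J=\lceil4p/\gamma\rceil.
\]
Then $b^{J+1}\ge d^{2p}$, so the size conditions of Theorem~\ref{thm:core} hold for large $d$.

Suppose that an estimator with error $\e$ exists. It can ignore extra samples, so we may assume $n\ge m/2$. The laws $W=Q_{A_t,v}$ are uniformly sub-Gaussian, so Lemma~\ref{lem:embed} applies to them. It gives an $m$-sample estimator $\hat T'$ with $\E[\|\hat T'-T_W\|\mathbf 1_{\mathcal B^c}]\le Cc$, for an event $\mathcal B$ of probability at most $2d^{-p}$.

Let $F^0=\Pi\hat T'/(\zeta h(A))$. By Lemma~\ref{lem:basic}(1,2), it satisfies the hypothesis of Lemma~\ref{lem:tame} with error $C'c$, for all $v$ and $t$. If $c$ is small in terms of $J$, we obtain a tame $(A,J)$-accurate map. Theorem~\ref{thm:core} now solves NGCA in polynomial time with $bm=O(d^{p/2-\gamma/2})$ samples. This contradicts Conjecture~\ref{conj:ngca}.

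For cumulants, note that $W$ agrees with $\cN(0,\Id)$ on all moments of order less than $p$. So the moments of $W'$ of order less than $p$ are known in advance. The $p$-th cumulant tensor of $W'$ therefore differs from $T_{W'}$ by a known tensor, and an estimator of one is an estimator of the other.
\end{proof}

\begin{remark}[The hard laws are nice]\label{rem:nice}
Write $f\preceq f'$ if $f'-f$ is a sum of squares. For even $j$ and $X\sim Q_{A_t,v}$,
\[
\E\ip{X,u}^j\preceq2^j\big(\E a^j\ip{v,u}^j+\E\ip{g_\perp,u}^j\big)\preceq C|u|^j.
\]
If $j\le q$, the same bound holds for $W'$, because $\beta^{1-j/q}\le1$. Moreover $W'$ has mean zero and covariance $\sigma^2\Id$, for a known $\sigma\ge1/\kappa$. So for $q\ge8$ these laws are certifiably $(2,4)$- and $(2,8)$-hypercontractive with a constant parameter, which is the assumption of \cite{CHKRT}.
\end{remark}

\subsection{Constant Failure Probability}

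\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
Keep $A$, $b$ and $J$ as above. We use the estimator in dimension $d'=(J+2)d$ to build a tame $(A,J)$-accurate map in dimension $d$. Let $m_0=2\lceil(d')^{p/2-\gamma}\rceil$ and $m=Bm_0$, where $B$ is a constant with $0.4^B\le1/(400J^2)$. Split the $m$ inputs into $B$ batches.

\emph{One run.} Append to each vector of a batch $(J+1)d$ new independent coordinates. These correspond to basis vectors $e_{l,j}$ for $0\le l\le J$ and $j\le d$, and the coordinate $e_{l,j}$ has law $A_{t_l}$. If the inputs come from $Q_{A_t,v}$, the resulting law $W$ on $\R^{d'}$ has independent coordinates in an orthonormal basis that contains $v$ and the $e_{l,j}$. It is sub-Gaussian with a constant that depends only on $A$. It matches the Gaussian moments of order less than $p$, so the earlier remark on cumulants applies again. Its moment tensor is
\[
T_W=\Gamma+h(A)S^*,\qquad S^*=t\,v^{\otimes p}+\sum_{l,j}t_l\,e_{l,j}^{\otimes p}.
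\]
Apply a Haar rotation of $\R^{d'}$, run the $m_0$-sample estimator of Lemma~\ref{lem:embed}, and undo the rotation. Subtract $\Gamma$ and divide by $h(A)$. Call the result $S$. With probability at least $0.6$ the run is \emph{good}, meaning that $\|S-S^*\|\le\xi$, where $\xi=Cc$.

Let $S_0$ be the restriction of $S$ to $\R^d$. Let $\|S\|_\flat$ be the spectral norm of $S$ viewed as a $(d')^2\times(d')^{p-2}$ matrix. For a large constant $C_1$, we \emph{accept} the run if all of the following hold:
\begin{enumerate}
\item[(a)] $\|S\|_\flat\le\xi d'+1$;
\item[(b)] $|S(e_{l,j})-t_l|\le\xi$ for all $l,j$;
\item[(c)] $\|S_0-\Pi S_0\|\le C_1(\xi+1/d)$;
\item[(d)] $\Ltwo{\Pi S_0}\le2$, and $|\Pi S_0(\bar x_i)|\le1$ for all $m$ inputs $x_i$.
\end{enumerate}
These conditions can be checked in polynomial time. For (c), this is because $S_0-\Pi S_0$ is $|u|^2$ times a form of degree $p-2\le2$. Let $F$ be $\Pi S_0$ for the first accepted run, or $0$ if there is none. By (d), $F$ is tame.

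\emph{Good runs are accepted on $\mathcal E$.} A $d'\times d'$ matrix of Frobenius norm $1$ has nuclear norm at most $\sqrt{d'}$. Since $p\le4$, this gives $\|S-S^*\|_\flat\le d'\|S-S^*\|$. Also $\|S^*\|_\flat\le1$ by orthogonality. So (a) holds, and (b) is immediate. Next, $\|S_0-tv^{\otimes p}\|\le\xi$. By Lemma~\ref{lem:basic}(1) this gives (c), and also $\|\Pi S_0-tG_v\|\le1/2$ when $c$ is small. The last bound implies (d) on the event $\mathcal E$ of \eqref{eq:E}. The runs are independent, so the probability that none is accepted is at most $0.4^B+O(1/d)$.

\emph{Accepted runs are accurate.} Let $t=t_l$ and write $e_{l,0}=v$. For $0\le j\le d$, let $\mathcal F_j$ be the event that (a) holds and that $j$ is the only index in $\{0,\dots,d\}$ with $|S(e_{l,j})-t|>\xi$. The reflection that exchanges $v$ and $e_{l,j}$ preserves $W$. Because of the Haar rotation, it also preserves the law of $S$. It fixes the other vectors $e_{l,j'}$ and does not change $\|S\|_\flat$. So the $d+1$ disjoint events $\mathcal F_j$ have equal probability, and $\Pr(\mathcal F_0)\le1/d$.

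An accepted run has $|S(v)-t|\le\xi$ unless $\mathcal F_0$ occurs. By (a), it always has $|S(v)-t|\le\xi d'+2$. Together with (c),
\[
\E\big[|\Pi S_0(v)-t|\,\mathbf 1_{\text{accept}}\big]\le\xi+\frac{\xi d'+2}d+C_1\Big(\xi+\frac1d\Big)=(J+3+C_1)\xi+O(1/d).
\]
Summing over the runs,
\[
\E|F(v)-t|\le B(J+3+C_1)\xi+0.4^B+O(1/d).
\]
This is at most $1/(200J^2)$ for small $c$ and large $d$. Theorem~\ref{thm:core} solves NGCA with $bm=O(d^{p/2-\gamma/2})$ samples, a contradiction.
\end{proof}

\section{A Gap from Bipartite Planted Clique}

In this section we prove the following theorem.

\begin{theorem}\label{thm:bpc}
Fix $p\ge3$ and $\gamma>0$, let $\alpha_p=p(p-1)/(6p-8)$, and assume Conjecture~\ref{conj:bpc}. For $d^{2p/3}\le n\le d^{O(1)}$, no polynomial-time estimator with $n$ samples has error $d^{\alpha_p-\gamma}/\sqrt n$ on $\cP_{2p}$ for all large $d$.
\end{theorem}

Theorem~\ref{thm:core} does not need matching moments, and it allows $A$ to depend on $d$. So it is enough to turn a biclique instance into samples from a suitable $Q_{A,v}$. We use two known facts.

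\begin{fact}[\cite{MaWu,BBH18}]\label{fact:gauss}
For some $\mu=\Theta(1/\sqrt{\log(Nd)})$ there is a polynomial-time randomized map from bits to reals that sends $1$ to $\cN(\mu,1)$ and a uniform bit to $\cN(0,1)$, each up to total variation distance $O((Nd)^{-2})$.
\end{fact}

\begin{fact}[\cite{DF80}]\label{fact:df}
If an urn holds $N'$ balls of at most $\chi$ colors, then the color sequences of $M$ draws with and without replacement are within total variation distance $2\chi M/N'$.
\end{fact}

\paragraph{Parameters}
Let $r=(p-2)/(6p-8)\in(0,1/6)$ and $\nu=p/2+pr$. Direct calculation gives
\begin{equation}\label{eq:exps}
\tfrac12-2r-\tfrac\nu2=-2pr,\qquad\alpha_p=\tfrac\nu2-pr,\qquad\nu<\tfrac{2p}3\le p-1.
\end{equation}
Fix $0<\eta<\min(r,\gamma/(p+2))$. Choose $s$ with $3^s=\Theta(d^{1/2-2r})$, and let $\ell=(3^s-1)/2$. Let $N=\Theta(d^\nu)$ be a multiple of $\ell$, and let $k_1=\lfloor N^{1/2}d^{-\eta}\rfloor$ and $k_2=\lfloor d^{1/2-\eta}\rfloor$. Set
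\begin{gather*}
R=\mu\sqrt{\frac{k_2}{2\cdot3^s}}=d^{\,r-\eta/2+o(1)},\qquad\tau=\frac{k_1\ell}N=d^{-2pr-\eta+o(1)},\\
h^*=\frac{2^p+2(-1)^p}3\,\tau R^p=d^{-pr-(1+p/2)\eta+o(1)}.
\end{gather*}
Note that $\tau R^{2p}=o(1)$.

\begin{lemma}\label{lem:bpc}
For $M=o(N)$, there is a polynomial-time map from biclique instances to $M$ vectors in $\R^d$ with the following properties, up to total variation distance $o(1)$. A null instance gives i.i.d.\ $\cN(0,\Id)$ vectors. A planted instance gives a mixture, over pairs $(A,v)$, of i.i.d.\ samples from $Q_{A,v}$. Every $A$ in the mixture satisfies, uniformly,
\[
\E_Aa^{2p}=O(1),\qquad\omega(A)=O(\tau R^p),\qquad h(A)=(1+o(1))h^*.
\]
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:gauss} to each entry. Up to total variation $o(1)$, the rows become independent standard Gaussians, with $\mu\sqrt{k_2}\,v$ added to each planted row. Here $v$ is the normalized indicator vector of the planted columns.

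Let $V$ be the $3^s\times\ell$ matrix whose rows are indexed by $y\in\mathbb F_3^s$, whose columns are indexed by one nonzero point $z$ on each line through the origin, and whose entries are
\[
V_{y,z}=\frac{3\cdot\mathbf 1[\ip{y,z}=0]-1}{\sqrt{2\cdot3^s}}.
\]
For uniform $y$, the values $\ip{y,z}$ are uniform and pairwise independent. So the columns of $V$ are orthonormal. Split the rows of the data into blocks of $\ell$. Replace each block $X$ by $VX+(\Id-VV^\top)X'$, where $X'$ is a fresh $3^s\times d$ Gaussian matrix. We obtain $N'\ge2N$ rows of the form $g_i+\theta_iv$, with $g_i$ independent standard Gaussians. In the null case all $\theta_i$ are $0$.

Consider the planted case. A block with no planted row has all $\theta_i=0$. In a block with one planted row, a third of the $\theta_i$ equal $2R$ and the rest equal $-R$. In a block with $j$ planted rows, each $\theta_i/R$ is an integer in $[-j,2j]$. The probability that some block has $j_0$ or more planted rows is at most $N\tau^{j_0}$, which is $o(1)$ for a large constant $j_0$. The expected number of planted rows that share a block is at most $k_1\tau$. So with probability $1-o(1)$, at most $k_1\sqrt\tau$ of them do. Condition on $v$ and on a set of planted rows for which both of these typical events hold.

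Output $M$ of the $N'$ rows, chosen at random without replacement. The $\theta_i$ take $O(1)$ values. By Fact~\ref{fact:df}, the output is within $o(1)$ of an i.i.d.\ sample from $Q_{A,v}$, where $A$ is the law of $\theta_i+\cN(0,1)$ for a uniform $i$. At most a $\tau$ fraction of the $\theta_i$ are nonzero, and all are $O(R)$. This gives the first two bounds. Since $\E\He_p(\theta+\cN(0,1))=\theta^p$, the number $h(A)$ is the average of the $\theta_i^p$. Blocks with one planted row contribute $(1-o(1))h^*$, and the others contribute $O(\tau^{3/2}R^p)=o(h^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bpc}]
Let $m=\lfloor d^{\nu-2\eta}\rfloor$, $b=\lceil d^\eta\rceil$ and $J=\lceil2p/\eta\rceil$. Then $bm=o(N)$ and $b^{J+1}\ge d^{2p}$. By \eqref{eq:exps}, $m\le\min(n,d^{p-1})$. Every $A$ in Lemma~\ref{lem:bpc} has $m\,\omega(A)=o(d^{p/2})$, and the laws $Q_{A_t,v}$ have uniformly bounded $2p$-th marginal moments.

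Suppose that the estimator exists. Lemma~\ref{lem:embed} gives an $m$-sample estimator $\hat T'$ for these laws. Outside an event of probability $2d^{-p}$, its expected error is at most
\[
Cd^{\alpha_p-\gamma}/\sqrt m=O(d^{-pr-\gamma+\eta})=o(h^*).
\]
Let $F^0=\Pi\hat T'/(\zeta h^*)$. This map does not depend on $A$. By Lemmas~\ref{lem:basic} and \ref{lem:tame}, its tame version is $(A,J)$-accurate for every $A$ in the mixture. Run the test of Theorem~\ref{thm:core} on the $M=bm$ vectors from Lemma~\ref{lem:bpc}. Both error probabilities are at most $0.05+o(1)$, which contradicts Conjecture~\ref{conj:bpc}.
\end{proof}

\section{A Matching Estimator}

In this section we prove the following unconditional theorem.

\begin{theorem}\label{thm:upper}
Fix $p\ge3$ and $q\in[2p,\infty]$. For each $k\ge1$ there is a radius $\rho$ such that
\[
\hat T=\frac1n\sum_{i\le n}X_i^{\otimes p}\,\mathbf 1[|X_i|\le\rho]
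\]
satisfies, for every $W\in\cP_q$, both in expectation and with probability at least $1-e^{-k}$,
\[
\|\hat T-T_W\|\le\tO\bigg(\sqrt{\frac{d+k}n}+\Big(\frac{k\,d^{p/2}}n\Big)^{1-p/q}\bigg).
\]
The estimator is computable in time $O(nd^p)$.
\end{theorem}

The proof uses one chaining bound twice. Let $\Lambda=\log^{3/2}(2nd)$.

\begin{lemma}\label{lem:chain}
Let $y_1,\dots,y_n$ be unit vectors, let $a_1,\dots,a_n$ be real numbers, and let $s\ge2$ be an integer. For independent random signs $\sigma_i$,
\[
\E\sup_{|u|\le1}\Big|\sum_i\sigma_ia_i\ip{y_i,u}^s\Big|\le C_s\Lambda\sqrt Z,\qquad Z=\sup_{|u|\le1}\sum_ia_i^2\ip{y_i,u}^{2s-2}.
\]
\end{lemma}

\begin{proof}
Let $\|u\|_y=\max_i|\ip{y_i,u}|$. We have $|x^s-x'^s|\le s|x-x'|\max(|x|,|x'|)^{s-1}$. So the process has sub-Gaussian increments with respect to $s\sqrt{2Z}\,\|u-u'\|_y$, and it vanishes at $u=0$. Let $N(\epsilon)$ be the covering number of the Euclidean unit ball in $\|\cdot\|_y$. The dual Sudakov inequality \cite[Section 3.3]{LT91} gives $\log N(\epsilon)\le C\epsilon^{-2}\log(2n)$. A volume bound gives $\log N(\epsilon)\le d\log(3/\epsilon)$. Using the second bound for $\epsilon<d^{-1/2}$ and the first otherwise, we get $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon\le C\Lambda$. Dudley's inequality finishes the proof.
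\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\tilde X_i=X_i\mathbf 1[|X_i|\le\rho]$ and $\theta=\rho^p$. The $2p$-th marginal moments are $O(1)$. By Minkowski's inequality, $\E|X|^{2p}=O(d^p)$.

\emph{Fluctuations.} Apply symmetrization and Lemma~\ref{lem:chain} with $y_i=\bar X_i$, $a_i=|\tilde X_i|^p$ and $s=p$. This gives
\[
n\,\E\|\hat T-\E\hat T\|\le C\Lambda\sqrt{\E Z},\qquad Z=\sup_{|u|\le1}\sum_i|\tilde X_i|^{2p}\ip{y_i,u}^{2p-2}.
\]
For fixed $u$, H\"older's inequality bounds the mean of each term of this sum by $\E|X|^2\ip{X,u}^{2p-2}=O(d)$. Symmetrize again, and apply the lemma with $a_i=|\tilde X_i|^{2p}$ and $s=2p-2$. Since $4p-6\ge2p-2$, we have $\sum_ia_i^2\ip{y_i,u}^{4p-6}\le\theta^2Z$. Hence
\[
\E Z\le Cnd+C\Lambda\theta\sqrt{\E Z},\qquad\text{so}\qquad\E Z\le C(nd+\Lambda^2\theta^2).
\]
Thus $\E\|\hat T-\E\hat T\|\le C\Lambda^2(\sqrt{d/n}+\theta/n)$. The functions $\ip{\tilde X_i,u}^p$ are bounded by $\theta$ and have variance $O(1)$. By Talagrand's inequality for empirical processes \cite[Theorem 12.5]{BLM}, with probability $1-e^{-k}$ the deviation is at most twice its mean plus $C(\sqrt{k/n}+k\theta/n)$.

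\emph{Bias.} For $q<\infty$, let $\beta=kd^{p/2}/n$ and $\rho=\sqrt d\,\beta^{-1/q}$. Since $\E|X|^q\le d^{q/2}$, we have $\Pr(|X|>\rho)\le\beta$. By H\"older's inequality, $\|\E\hat T-T_W\|\le\beta^{1-p/q}$. Also $k\theta/n=\beta^{1-p/q}$, which gives the claim.

For $q=\infty$, Jensen's inequality gives $\E\exp(|X|^2/d)\le2$. Take $\rho^2=d\log(2n^2)$. Then $\Pr(|X|>\rho)\le n^{-2}$, so the bias is $O(1/n)$ by Cauchy--Schwarz. Finally $\theta=\tO(d^{p/2})$.
\end{proof}

\appendix
\section{Polynomial and Probability Results}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) We have $\Delta T(u)=p(p-1)\sum_{i\le d}\ip{T,e_i\otimes e_i\otimes u^{\otimes(p-2)}}$, so $\|\Delta T\|\le p^2d\|T\|$. Iterating, and using $|c_j|\le d^{-j}$, gives $\|\Pi T\|\le C\|T\|$. For unit $u$ and $s=\ip{u,v}$,
\[
\Pi v^{\otimes p}(u)=\sum_jc_j\frac{p!}{(p-2j)!}\,s^{p-2j}=s^p+O(1/d).
\]
By Fact~\ref{fact:harm}(2) this equals $\zeta G(s)$, where $\zeta=1+O(1/d)$ is its value at $s=1$. This proves (1). The same formula shows that $|G(s)|\le C(|s|+d^{-1/2})^p$.

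(2) The polynomial $|u|^p\He_p(\ip{X,u}/|u|)$ differs from $\ip{X,u}^p$ by a multiple of $|u|^2$, so the two have the same image under $\Pi$. For unit $u$ we have $\ip{X,u}=sa+\sqrt{1-s^2}\,g$ with $g\sim\cN(0,1)$, and $\E_g\He_p(sa+\sqrt{1-s^2}\,g)=s^p\He_p(a)$. So the expectation of this polynomial is $h(A_t)v^{\otimes p}=t\,h(A)v^{\otimes p}$. Now apply (1).

(3) We have $|\ip{\bar x,v}|\le|a|/|g_\perp|$, and $\E|g_\perp|^{-pj}\le Cd^{-pj/2}$ for large $d$. Combine these with the bound on $G$ from (1).
\end{proof}

\begin{lemma}\label{lem:weights}
There are explicit weights satisfying \eqref{eq:w}.
\end{lemma}

\begin{proof}
Let $w_l$ be the derivative at $0$ of the $l$-th Lagrange basis polynomial for the nodes $0=t_0<\dots<t_J=1$. Then $\sum_lw_lf(t_l)=f'(0)$ whenever $\deg f\le J$, which is the first claim. We have $w_0=-\sum_{j\ge1}1/t_j$, and for $l\ge1$,
\[
w_l=\frac1{t_l}\prod_{j\ne0,l}\frac{t_j}{t_j-t_l}.
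\]
So $w_l$ has sign $(-1)^{l+1}$. Let $f(t)$ be the $J$-th Chebyshev polynomial evaluated at $1-2t$. Then $f(t_l)=(-1)^l$ and $f'(0)=-2J^2$. Hence $\sum_l|w_l|=2J^2$.
\end{proof}

For completeness we include the statistical upper bound. It is a standard net argument; compare \cite{LM19,THZ}.

\begin{fact}\label{fact:exp}
For $q\ge2p$, an exponential-time estimator has expected error $O(\sqrt{(d+\log n)/n})$ on $\cP_q$.
\end{fact}

\begin{proof}
If $n\le C(d+\log n)$, output $0$. Otherwise let $\mathcal M$ be a $1/(2p)$-net of the sphere of size at most $(1+4p)^d$. Since $|T(u)-T(u')|\le p\|T\||u-u'|$, every symmetric $T$ has $\|T\|\le2\max_{u\in\mathcal M}|T(u)|$. For each $u\in\mathcal M$, estimate $T_W(u)$ by a median of $\Theta(d+\log n)$ bucket means. With probability $1-1/n$, all of these estimates are within $O(\sqrt{(d+\log n)/n})$ of the truth. By linear programming, find the symmetric tensor that minimizes the largest deviation from these estimates, among tensors bounded on $\mathcal M$ by a suitable constant. The tensor $T_W$ is a candidate. So the error is $O(\sqrt{(d+\log n)/n})$ on the event above, and $O(1)$ otherwise.
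\end{proof}

\end{document}
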